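\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,times}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\var}{\mathrm{Var}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]

\title{\textbf{A short proof of the separation rate\\
for detecting Poissonian interactions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
\noindent\textbf{Abstract:}
Sansonnet and Tuleau-Malot introduced a wavelet test for the absence of
interaction between two point processes. Their main theorem bounds its uniform
separation rate over weak Besov bodies by a multiple of
$(\ln n/n)^{\gamma/(1+2\gamma)}$. We give a short, self-contained proof of this
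theorem and of the two non-asymptotic power guarantees behind it. The main step
bounds the expectation of the random critical value by averaging a conditional
Laplace transform. It replaces both the exponential inequality for
$U$-statistics and the empirical process bound of the original argument. The
constants are explicit and the remainder terms in the power conditions disappear.
\end{minipage}
\end{center}

\section{Introduction}

Do the spikes of one neuron influence those of another? Do two patterns occur
at preferred distances along a DNA strand? Sansonnet and Tuleau-Malot
\cite{STM} treat such questions in the following model. The \emph{parents}
$\U=(U_1,\ldots,U_n)$ are independent and uniform on $[0;T]$. Given $\U$, the
\emph{children} form a Poisson process $N_c$ with intensity
\begin{equation}\label{model}
\nu(x)=\mu_c+\sum_{i=1}^n h(x-U_i).
\end{equation}
Here $\mu_c>0$ is a spontaneous rate and $h$ is the unknown reproduction
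function. To test $\mathcal H_0$: ``$h=0$'', they compare each empirical Haar
coefficient of $h$ with a conditional quantile, and aggregate these single
tests. Their main result \cite[Theorem 3]{STM} gives the uniform separation
rate of this procedure over sparse alternatives, when $T$ is proportional to $n$.

The aggregation scheme comes from Fromont, Laurent and Reynaud-Bouret
\cite{FLRB11,FLRB13}, and the coefficient estimators from Sansonnet \cite{San}.
The difficulty is that the critical values are random. A classical way of
bounding such a value is to bound it by a conditional second moment and then to
average over the data. This idea goes back to Hoeffding \cite{Hoe}; see also
the two moments method of Kim, Balakrishnan and Wasserman \cite{KBW}. As Albert
\cite[Section 3.2]{Alb} explains, it costs a factor $\alpha^{-1/2}$ at level
$\alpha$, whereas aggregation requires $\sqrt{\ln(1/\alpha)}$. Both \cite{STM}
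and \cite{Alb} therefore apply an inequality of Bernstein type conditionally on
the data. In the model \eqref{model}, this leaves a random variance and a
random supremum to be controlled. In \cite{STM}, the variance is decomposed into
$U$-statistics and handled by the inequality of Houdr\'e and Reynaud-Bouret
\cite{HRB}, whose four parameters have to be estimated. The supremum is handled
by a maximal inequality for Vapnik--Chervonenkis classes \cite{Mas}.

We avoid both quantities by running the classical averaging argument with an
exponential moment. Chernoff's bound controls the critical value by an integral
over time. At each fixed time, the integrand involves only the exponential of a
sum of $n$ independent variables, so its mean is easily bounded. The
exponential parameter has to be small, but this costs nothing: the coefficients
of a bounded function at level $j$ are $O(2^{-j/2})$, and this makes the
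parameter small enough whenever a coefficient exceeds the detection threshold.
Apart from textbook inequalities and Parseval's identity, we use only the mean
and variance of a Poisson integral.

Section 2 recalls the test and Section 3 states the results. Section 4
concludes, and Section 5 contains all the proofs. References to \cite{STM} are
to the arXiv version dated December 3, 2013.

\section{Description of the testing procedure}

We keep the assumptions of \cite{STM}. The function $h$ vanishes outside a fixed
interval $[-A;A]$ with $A<1$, and satisfies $\|h\|_1\leq R_1$ and
$\|h\|_\infty\leq R_\infty$. Its sign is irrelevant below, as long as
$\nu\geq0$. We call such functions \emph{alternatives}, and write $\P_h$ and
$\E_h$ for the corresponding probability and expectation. The children are
observed on $I=[-1;T+1]$, and $N$ is their number. We set
\[K=\max(1,\mu_c,R_1,R_\infty).\]

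Let $\psi=\1_{]1/2;1]}-\1_{[0;1/2]}$ and
$\Gamma=\{(j,k)\in\Z^2: j\geq0,\ -2^j\leq k<2^j\}$. For $\lambda=(j,k)\in\Gamma$,
put
\[\varphi_\lambda(x)=2^{j/2}\psi(2^jx-k)\quad\mbox{and}\quad
\beta_\lambda=\int h\varphi_\lambda .\]
Together with $\1_{[-1;0]}$ and $\1_{[0;1]}$, the $\varphi_\lambda$ form an
orthonormal basis of $\mathbb L_2([-1;1])$. For $L\subset\Gamma$, we write
$h_L=\sum_{\lambda\in L}\beta_\lambda\varphi_\lambda$. The estimator of
$\beta_\lambda$ is
\[\hat\beta_\lambda=\frac1n\int_I S_\lambda\,dN_c,\quad\mbox{where}\quad
S_\lambda(x)=\sum_{i=1}^n\varphi_\lambda(x-U_i)-(n-1)\,\E\varphi_\lambda(x-U_1).\]

\subsection{The single testing procedures}

Let $V_1,V_2,\ldots$ be uniform on $I$, independent of each other and of the
data. Define
\[\hat T^0_\lambda=\frac1n\Big|\sum_{i=1}^N S_\lambda(V_i)\Big|
\quad\mbox{and}\quad
q_\lambda(a)=\inf\big\{t\geq0:\P(\hat T^0_\lambda>t\mid\U,N)\leq a\big\}.\]
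Under $\mathcal H_0$, the variables $|\hat\beta_\lambda|$ and $\hat T^0_\lambda$
have the same law given $(\U,N)$. For $\alpha\in\,]0;1[$, the single test of
level $\alpha$ is
\[\Phi_{\lambda,\alpha}=\1\{|\hat\beta_\lambda|>q_\lambda(\alpha)\}.\]

\subsection{The multiple testing procedure}

Take positive weights with $\sum_{\lambda\in\Gamma}e^{-w_\lambda}\leq1$. The
multiple test of \cite{STM} is
\[\Phi_\alpha=\1\big\{\exists\lambda\in\Gamma:\
|\hat\beta_\lambda|>q_\lambda(u_\alpha e^{-w_\lambda})\big\},\]
where
\[u_\alpha=\sup\Big\{u>0:\ \P\big(\exists\lambda\in\Gamma:\
\hat T^0_\lambda>q_\lambda(ue^{-w_\lambda})\bigm|\U,N\big)\leq\alpha\Big\}.\]
By the union bound, $u=\alpha$ belongs to this set, so $u_\alpha\geq\alpha$.
As $q_\lambda$ is non-increasing,
\begin{equation}\label{bonf}
\Phi_\alpha\geq\Phi_{\lambda,\alpha e^{-w_\lambda}}
\quad\mbox{for every }\lambda\in\Gamma.
\end{equation}
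This observation, also used in \cite{FLRB11,STM}, is all we need to know about
the calibration.

\section{Main theoretical results}

Throughout, $\alpha,\beta\in\,]0;1[$ and
\[\kappa=\frac{12K}{\beta},\qquad Q_j=\frac1n+\frac1T+\frac{2^{-j}n}{T^2}.\]

\subsection{Probability of second kind error}

The first two results hold for all $n\geq1$ and $T>0$.

\begin{thm}\label{single}
Let $\lambda=(j,k)\in\Gamma$. If
\begin{equation}\label{cond1}
|\beta_\lambda|>\kappa\sqrt{\ln(2/\alpha)\,Q_j},
\end{equation}
then $\P_h(\Phi_{\lambda,\alpha}=0)\leq\beta$.
\end{thm}

\begin{thm}\label{multi}
If some finite set $L\subset\Gamma$ satisfies
\begin{equation}\label{cond2}
\|h_L\|_2^2>2\kappa^2\Big(|L|\ln(2/\alpha)+\sum_{\lambda\in L}w_\lambda\Big)
\Big[\frac1n+\frac n{T^2}\Big],
\end{equation}
then $\P_h(\Phi_\alpha=0)\leq\beta$.
\end{thm}

These imply Theorems 1 and 2 of \cite{STM}, whose thresholds consist, up to
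constants, of the ones above plus further nonnegative terms.

Avoiding the supremum $B=\sup_I|S_\lambda|$ also repairs a step of the original
proof. Section 6.6.2 of \cite{STM} uses the bound
$\E B\leq C(\sqrt j+j2^{j/2}/\sqrt n+2^{-j/2}/T)$, which is $O(\ln n)$ when
$T=n=2^j$. However, near the left end of the leftmost translate
$\varphi_\lambda(\cdot-U_i)$, all the other translates vanish. Hence
$B\geq2^{j/2}-n2^{-j/2}/T=\sqrt n-1$ almost surely in that case. The results
above show that Theorems 1 and 2 of \cite{STM} are nevertheless correct.

\subsection{Uniform separation rates}

Following Baraud \cite{Bar}, the uniform separation rate over a class
$\mathcal S$ of alternatives is
\[\rho(\Phi_\alpha,\mathcal S,\beta)=\inf\Big\{\rho>0:
\sup_{h\in\mathcal S,\ \|h\|_2>\rho}\P_h(\Phi_\alpha=0)\leq\beta\Big\}.\]
The Besov body $\mathcal B^\delta_{2,\infty}(R)$ consists of the alternatives
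with $\sum_k\beta_{(j,k)}^2\leq R^22^{-2j\delta}$ for all $j\geq0$. The weak
Besov body $\mathcal W^*_p(R')$ consists of those with
\[\#\{\lambda\in\Gamma:|\beta_\lambda|>t\}\leq(R'/t)^p\quad\mbox{for all }t>0.\]
We take the weights of \cite{STM}, which are given by
\begin{equation}\label{weights}
e^{w_{(j,k)}}=\frac{\pi^2}{6}(j+1)^2\,2^{j+1}.
\end{equation}

\begin{thm}\label{rate}
Let $\gamma,R',b>0$ and $p=2/(1+2\gamma)$. Suppose that $2\leq n\leq bT$ and
that the weights are given by \eqref{weights}. There is a constant $C$,
depending only on $\gamma,R',b,\alpha,\beta$ and $K$, such that every
$h\in\mathcal W^*_p(R')$ with
\begin{equation}\label{cond3}
\|h_\Gamma\|_2>C\Big(\frac{\ln n}n\Big)^{\frac{\gamma}{1+2\gamma}}
\end{equation}
satisfies $\P_h(\Phi_\alpha=0)\leq\beta$. Moreover, for all $\delta,R>0$,
\begin{equation}\label{rho}
\rho\big(\Phi_\alpha,\mathcal B^\delta_{2,\infty}(R)\cap\mathcal W^*_p(R'),\beta\big)
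\leq\rho\big(\Phi_\alpha,\mathcal W^*_p(R'),\beta\big)
\leq\frac{C}{\sqrt{1-A}}\Big(\frac{\ln n}n\Big)^{\frac{\gamma}{1+2\gamma}}.
\end{equation}
\end{thm}

Theorem 3 of \cite{STM} is the bound on the left-hand side of \eqref{rho}, for
$T$ proportional to $n$ and $2\delta>\gamma/(1+2\gamma)$. The Besov body and
the restriction on $\delta$ are thus redundant, given the standing bound on
$\|h\|_\infty$.

The ratio $n/T$ and the support are fixed in \cite{STM}, and are not listed
there among the arguments of the constant. We display the role of $A$ because
the proof in \cite[Section 6.5]{STM} leaves out the coefficients of $h$ on
$\1_{[-1;0]}$ and $\1_{[0;1]}$. That proof therefore addresses \eqref{cond3},
whose constant is free of $A$. To pass to $\|h\|_2$, we use the inequality
$\|h_\Gamma\|_2^2\geq(1-A)\|h\|_2^2$, which is an equality for $h=\1_{[0;A]}$.
We make no claim that \eqref{rho} holds with a constant uniform as $A\to1$. For
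the scaling $A=1/2$ recommended in \cite[Section 4.4]{STM}, the extra factor is
$\sqrt2$.

\section{Conclusion}

The power of the test follows from two expectations: that of the error on one
coefficient, and that of its critical value. If the test misses an alternative
with probability greater than $\beta$, then all its wavelet coefficients are
$O(\sqrt{\ln n/n})$, and sparsity turns this into the separation rate. The
proof of Theorem \ref{rate} uses only the single tests with $2^j\leq n$, so it
also covers the finite procedure with maximal resolution level
$\lfloor\log_2n\rfloor$. As in \cite{STM}, these are upper bounds. Lower bounds
for the related problem of testing homogeneity are given in \cite{FLRB11}.

\section{Proofs}

When $\lambda=(j,k)$ is fixed, we write $\varphi=\varphi_\lambda$,
$S=S_\lambda$, and
\[m(x)=\E\varphi(x-U_1),\qquad s(x)=\E\varphi^2(x-U_1).\]
We have $\int\varphi=0$, $\|\varphi\|_1=2^{-j/2}$, $\|\varphi\|_2=1$ and
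$\|\varphi\|_\infty=2^{j/2}$. For $u\in[0;T]$, the function $\varphi(\cdot-u)$
is supported in $I$. Hence
\begin{equation}\label{basic}
\int_IS=0,\qquad\int_Is=1,\qquad m^2\leq s\leq\frac1T,\qquad
|\beta_\lambda|\leq K2^{-j/2}.
\end{equation}

\subsection{Proof of Theorem \ref{single}}

Put $\ell=\ln(2/\alpha)$ and $\sigma=\sqrt{1/n+1/T}$, so that $\ell>1/3$ and
$\sigma^2\leq Q_j$. We use two lemmas, both proved in Section \ref{lemmas}. Up
to the constant, the first is due to \cite{San} for $\mu_c=0$ and to \cite{STM}
in general. The second is the new step.

\begin{lem}\label{error}
$\E_h(\hat\beta_\lambda-\beta_\lambda)^2\leq3K^2Q_j$.
\end{lem}

\begin{lem}\label{quantile}
If $\sigma\sqrt\ell\leq2^{-j/2}$, then
$\E_h\,q_\lambda(\alpha)\leq9K\sigma\sqrt\ell$.
\end{lem}

By \eqref{cond1} and \eqref{basic}, we have
$K\sigma\sqrt\ell\leq|\beta_\lambda|\leq K2^{-j/2}$, so Lemma \ref{quantile}
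applies. On the event $\{\Phi_{\lambda,\alpha}=0\}$, we have
$|\beta_\lambda|\leq q_\lambda(\alpha)+|\hat\beta_\lambda-\beta_\lambda|$.
Markov's inequality then gives
\[\P_h(\Phi_{\lambda,\alpha}=0)
\leq\frac{9K\sigma\sqrt\ell+K\sqrt{3Q_j}}{|\beta_\lambda|}
\leq\frac{12K\sqrt{\ell Q_j}}{|\beta_\lambda|}\leq\beta,\]
as required.\qed

\subsection{Proof of Theorem \ref{multi}}

Suppose that $\P_h(\Phi_\alpha=0)>\beta$. By \eqref{bonf} and Theorem
\ref{single} at level $\alpha e^{-w_\lambda}$,
\begin{equation}\label{small}
\beta_\lambda^2\leq\kappa^2\big(\ln(2/\alpha)+w_\lambda\big)Q_j
\quad\mbox{for every }\lambda=(j,k)\in\Gamma.
\end{equation}
Since $Q_j\leq2(1/n+n/T^2)$, summing over $L$ contradicts \eqref{cond2}.\qed

\subsection{Proof of Theorem \ref{rate}}

Let $h\in\mathcal W^*_p(R')$ satisfy $\P_h(\Phi_\alpha=0)>\beta$, so that
\eqref{small} holds. We claim that
\[\sup_{\lambda\in\Gamma}|\beta_\lambda|\leq\tau:=
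\kappa(1+b)\sqrt{\frac{\ln(2/\alpha)+5\ln n}{n}}.\]
If $2^j\leq n$, this follows from \eqref{small}, because $Q_j\leq(1+b)^2/n$ and
$e^{w_\lambda}\leq4\cdot8^j\leq n^5$. If $2^j>n$, then \eqref{basic} gives
$|\beta_\lambda|\leq K/\sqrt n\leq\tau$. The usual computation for weak
$\ell_p$ sequences (compare \cite[Lemma 2.2]{KP}) now yields
\[\|h_\Gamma\|_2^2=\int_0^\tau2t\,\#\{\lambda\in\Gamma:|\beta_\lambda|>t\}\,dt
\leq\frac{2R'^p}{2-p}\,\tau^{2-p}.\]
As $2-p=4\gamma/(1+2\gamma)$ and $n\geq2$, the right-hand side is at most
$C^2(\ln n/n)^{2\gamma/(1+2\gamma)}$. This proves the first assertion. Finally,
by Parseval's identity and the Cauchy--Schwarz inequality,
\[\|h\|_2^2-\|h_\Gamma\|_2^2
=\Big(\int_{-A}^0h\Big)^2+\Big(\int_0^Ah\Big)^2\leq A\|h\|_2^2,\]
and \eqref{rho} follows.\qed

\subsection{Proof of lemmas}\label{lemmas}

\subsubsection{Proof of Lemma \ref{error}}

The random functions $\xi_i=\varphi(\cdot-U_i)-m$ are independent and centered,
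and for every $r\in\{1,\ldots,n\}$,
\begin{equation}\label{leave}
S=\varphi(\cdot-U_r)+\sum_{i\neq r}\xi_i.
\end{equation}
Integrate this against $h(\cdot-U_r)$ and sum over $r$. Since $\int_IS=0$, we get
\[\int_IS\nu=n\beta_\lambda+W,\quad\mbox{where}\quad
W=\sum_{i\neq r}g_{ir},\quad g_{ir}=\int_I\xi_i(x)h(x-U_r)\,dx.\]
Given $\U$, the Poisson integral $n\hat\beta_\lambda=\int_IS\,dN_c$ has mean
$\int_IS\nu$ and variance $\int_IS^2\nu$ (Campbell's formulas, see \cite{Kin}).
Therefore
\begin{equation}\label{split}
n^2\,\E_h(\hat\beta_\lambda-\beta_\lambda)^2=\E\int_IS^2\nu+\E W^2.
\end{equation}
By \eqref{leave}, $\E(S^2(x)\mid U_r)\leq\varphi^2(x-U_r)+(n-1)s(x)$. Applying
this to each term of $\nu$ and using \eqref{basic}, we obtain
\[\E\int_IS^2\nu\leq n\mu_c+n\Big(R_\infty+\frac{nR_1}T\Big).\]

To bound $\E W^2$, let $f(t)=\int\varphi(x-t)h(x)\,dx$. Young's inequality gives
$\|f\|_2\leq R_1$ and $\|f\|_1\leq2^{-j/2}R_1$. Since
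$g_{ir}=f(U_i-U_r)-\E(f(U_i-U_r)\mid U_r)$, we have for distinct $i,r,r'$
\[\E g_{ir}^2\leq\frac{\|f\|_2^2}{T},\qquad
\E(g_{ir}g_{ir'})=\var\big(\E(f(U_i-U_r)\mid U_i)\big)\leq\frac{\|f\|_1^2}{T^2}.\]
As $g_{ir}$ is centered given $U_r$, the term $\E(g_{ir}g_{i'r'})$ vanishes if
$i\notin\{i',r'\}$ or $i'\notin\{i,r\}$. There remain at most $2n^2$ terms with
$\{i,r\}=\{i',r'\}$, each at most $\E g_{ir}^2$ by the Cauchy--Schwarz
inequality, and at most $n^3$ terms with $i=i'$ and $r\neq r'$. Thus
\eqref{split} gives
\[\E_h(\hat\beta_\lambda-\beta_\lambda)^2
\leq\frac{\mu_c+R_\infty}n+\frac{R_1+2R_1^2}T+R_1^2\,\frac{2^{-j}n}{T^2},\]
which is at most $3K^2Q_j$.\qed

\subsubsection{Proof of Lemma \ref{quantile}}

Set $\theta=\sqrt\ell/(n\sigma)$. Since $n\sigma^2=1+n/T$, the hypothesis reads
$\theta\leq2^{-j/2}/(1+n/T)$. Hence
\begin{equation}\label{theta}
\theta\|\varphi\|_\infty\leq1\quad\mbox{and}\quad
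n\theta^2s\leq\frac{n/T}{(1+n/T)^2}\leq\frac14.
\end{equation}
Consider the following function of the parents:
\[\Delta=\frac2{T+2}\int_I\big(\cosh(\theta S(x))-1\big)\,dx.\]
The two numbers $\E(e^{\pm\theta S(V_1)}\mid\U)-1$ add up to $\Delta$. Both are
nonnegative by Jensen's inequality, because $\int_IS=0$. So
$\E(e^{\pm\theta S(V_1)}\mid\U)\leq1+\Delta\leq e^\Delta$, and Chernoff's bound
gives
\[\P(\hat T^0_\lambda>t\mid\U,N)\leq2e^{N\Delta-n\theta t}.\]
The right-hand side equals $\alpha$ when $n\theta t=\ell+N\Delta$. Therefore
\begin{equation}\label{chernoff}
q_\lambda(\alpha)\leq\frac{\ell+N\Delta}{n\theta}.
\end{equation}

We now average over the parents, at a fixed point $x\in I$. By \eqref{theta},
independence, and the inequality $e^y\leq1+y+y^2$ for $|y|\leq1$,
\[\E e^{\pm\theta S(x)}
\leq e^{\mp(n-1)\theta m(x)}\big(1\pm\theta m(x)+\theta^2s(x)\big)^n
\leq e^{\pm\theta m(x)+n\theta^2s(x)}.\]
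Using $\cosh y\leq e^{y^2/2}$ and $m^2\leq s$, and then $e^y\leq1+2y$ on
$[0;1]$, we deduce that
\[\E\cosh(\theta S(x))\leq e^{2n\theta^2s(x)}\leq1+4n\theta^2s(x).\]
Since $\int_Is=1$, this gives $\E\Delta\leq8n\theta^2/(T+2)$. Moreover,
\[\E_h(N\mid\U)=\int_I\nu\leq\mu_c(T+2)+nR_1\leq K(T+2)\,n\sigma^2.\]
Hence $\E_h(N\Delta)\leq8Kn^2\sigma^2\theta^2=8K\ell$. Taking expectations in
\eqref{chernoff}, we conclude that
$\E_h\,q_\lambda(\alpha)\leq9K\ell/(n\theta)=9K\sigma\sqrt\ell$.\qed

\end{document}
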